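\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem (Wijsman, Fend)}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ga}{\Gamma}
\newcommand{\La}{\Lambda}
\renewcommand{\th}{\theta}
\newcommand{\Th}{\Theta}
\newcommand{\om}{\omega}
\newcommand{\pa}{\partial}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\ord}{\operatorname{ord}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\operatorname{I}}

\begin{document}

\title[Attainment of the Bhattacharyya bounds]{A characterization of estimators attaining the Bhattacharyya bounds}
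\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Cram\'er--Rao bound is attained only in exponential families. The corresponding question for the Bhattacharyya bounds is answered for regular one-parameter models. With two or more independent observations, a bound of any order is attained only in an exponential family, and only by polynomials in the canonical statistic. With one observation, the attaining estimators are the polynomial functions on an algebraic curve, and their orders can form any additive semigroup. If the orders are coprime and the curve is nonsingular, then the number of missing orders is the genus, and the likelihood is that of an exponential family multiplied by a Riemann theta function. In analytic models, the attaining estimators are best unbiased for every convex loss if the greatest common divisor of the orders is at most $2$, and this can fail for each larger value. The proofs rest on the fact that the likelihood functions are joint eigenfunctions of differential operators, which must therefore commute.
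\end{abstract}

\maketitle

Fix a $\sigma$-finite measure space $(X,\Sigma,\mu)$ and a nonempty open interval $\Th$. A \emph{model} is a family $(\P_\th)_{\th\in\Th}$ of probability measures with $\mu$-densities $x\mapsto\ell_x(\th)$ such that every likelihood function $\ell_x$ is positive and infinitely differentiable. The model is \emph{analytic} if every $\ell_x$ is real-analytic. It is \emph{exponential} if there are real functions $h,c,\eta,\tau$ such that, for almost all $x$,
\begin{equation}\label{eq:exp}
\ell_x(\th)=h(x)\,c(\th)\,e^{\eta(\th)\tau(x)}\quad\text{for all }\th\in\Th.
\end{equation}
Statistics that agree almost everywhere (a.e.) are identified. Write $\pa:=d/d\th$ and
\[
s_{j,\th}(x):=\frac{\ell_x^{(j)}(\th)}{\ell_x(\th)},\qquad
W_{k,\th}:=\operatorname{span}\{s_{0,\th},\dots,s_{k,\th}\}.
\]
The spaces $W_{k,\th}$ do not change when all the $\ell_x$ are multiplied by one positive smooth function of $\th$, so normalizing factors may be dropped in computing them.

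Call the model \emph{regular} if $\dim W_{k,\th}=k+1$ for all $k$ and $\th$. This is the customary requirement that the Bhattacharyya information matrices be nonsingular. For instance, every location family with a positive smooth density is regular, since no nonzero exponential polynomial is integrable over $\R$.

Under the usual conditions of square integrability and differentiability under the integral sign, all unbiased estimators of a given function of $\th$ have the same orthogonal projection onto $W_{k,\th}$ in $L^2(\P_\th)$. The variance of this projection is the $k$th Bhattacharyya bound \cite{bhatt,bahadur-lectures}; the first one is the Cram\'er--Rao bound. The variance of an estimator equals the bound exactly when the estimator is its own projection. Accordingly, a real statistic $T$ is said to \emph{attain the $k$th bound} if
\begin{equation}\label{eq:attain}
T\in W_{k,\th}\quad\text{for all }\th\in\Th.
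\end{equation}
Under the conditions just mentioned, such a $T$ is a uniformly minimum variance unbiased estimator (UMVUE) of its expectation. Those conditions will not be assumed below; only \eqref{eq:attain} is used.

For regular models, the classical results \cite{wijsman,fend} read as follows.

\begin{theorem*}
If a nonconstant statistic attains the first bound, then the model is exponential. In the exponential model \eqref{eq:exp}, the $k$th bound is attained precisely by the polynomials in $\tau$ of degree at most $k$.
\end{theorem*}

The first result is that, once there are two observations, the bounds of higher order single out the same models as the Cram\'er--Rao bound.

\begin{theorem}\label{th:two}
Let $x_1,\dots,x_n$ be independent observations from a regular model, where $n\ge2$. A nonconstant statistic $T(x_1,\dots,x_n)$ attains the $k$th bound for the sample if and only if the model has the form \eqref{eq:exp} and $T$ is a polynomial of degree at most $k$ in $\tau(x_1)+\dots+\tau(x_n)$.
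\end{theorem}

The proofs of all the theorems are collected at the end of the paper.

Fend \cite{fend} assumed a density of Darmois--Koopman form from the start. Tanaka and Akahira \cite{tanaka-akahira} determined when the second bound is attained in certain mixtures of exponential families and gave a non-exponential example. Tanaka \cite{tanaka-location} treated location and scale families and pointed out that necessary conditions for attainment were not known in general.

The starting point here is the observation of Pinelis \cite{pinelis} that, on a finite sample space, the values of a UMVUE are eigenvalues of a matrix of Lagrange multipliers, with the likelihood functions as eigenvectors. In the present setting, the matrix becomes a differential operator in $\th$. That attainment amounts to a linear differential equation is well known; see e.g.\ \cite{tanaka-survey}. The new step is to consider these operators all together. They commute, and so the theory of Schur \cite{schur} and of Burchnall and Chaundy \cite{bc} applies to them. A single statistic of two observations already produces a large commuting family, with one operator for each value of the second observation.

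\begin{remark}
The proof of the ``only if'' part of Theorem~\ref{th:two} uses regularity only up to order $2k$. In an analytic model, consideration of Wronskians shows that either almost all $\ell_x$ lie in one finite-dimensional space, or $\dim W_{2k,\th}=2k+1$ on some subinterval. In the latter case, \eqref{eq:exp} holds on that subinterval and extends to $\Th$ by analyticity.

The finite-dimensional case is a true exception. Let three outcomes have probabilities proportional to $1,\th,e^\th$, where $\th>0$. This model is not exponential, and the likelihood of a sample with counts $N_1,N_2,N_3$ is $\th^{N_2}e^{N_3\th}$ up to a factor depending only on $\th$. Take a polynomial $p$ such that $p-j$ has a zero of order at least $n+1$ at $j$, for $j=0,\dots,n$. Then $p(\pa)$ multiplies $\th^{N_2}e^{N_3\th}$ by $N_3$, so that $N_3$ attains a bound.
\end{remark}

When $n\ge k$, a nonsingular Fisher information is enough, and the parameter may be a vector. In that case $W_{k,\th}$ is spanned by the ratios $\pa^\alpha\ell_x(\th)/\ell_x(\th)$ with $|\alpha|\le k$.

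\begin{theorem}\label{th:multi}
Let $\Th$ be an open subset of $\R^p$, and suppose that $\dim W_{1,\th}=p+1$ for all $\th$. Let $\F:=\bigcap_\th W_{1,\th}$ be the space of statistics of one observation that attain the Cram\'er--Rao bound. If $n\ge k$, then a statistic of $n$ independent observations attains the $k$th bound if and only if it is a polynomial of degree at most $k$ in the sums $f(x_1)+\dots+f(x_n)$ with $f\in\F$. For every $n$, this can fail when $k=n+1$.
\end{theorem}

Let $\Th$ be an interval again, and consider one observation from a regular model. Since $X$ is arbitrary, this case includes dependent data. Let $\B$ be the set of statistics that attain some bound. For $T\in\B\setminus\{0\}$, the \emph{order} $\ord T$ is the least $k$ for which \eqref{eq:attain} holds. Put
\[
\Ga:=\{\ord T\colon T\in\B\setminus\{0\}\},\qquad r:=\gcd\Ga.
\]
The equality $\Ga=\{0\}$ means that only constants attain a bound.

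\begin{theorem}\label{th:curve}
For a regular model with $\Ga\ne\{0\}$, the following hold.
\begin{enumerate}
\item[(i)] The set $\B$ is an algebra without zero divisors, and $\ord(ST)=\ord S+\ord T$. If $\ord S=\ord T$, then for some real $\gamma$ the statistic $S-\gamma T$ is zero or has a smaller order.
\item[(ii)] There is a vector $Z=(T_1,\dots,T_m)$ of nonconstant statistics such that $\B$ is the set of real polynomials in $Z$. The polynomials vanishing at $Z$ a.e.\ are those vanishing on a certain irreducible algebraic curve $C\subseteq\CC^m$, and $Z\in C$ a.e.
\end{enumerate}
Conversely, every set of nonnegative integers that properly contains $\{0\}$ and is closed under addition is the set $\Ga$ of a regular analytic model given by Lebesgue densities on an interval.
\end{theorem}

Thus, each order contributes at most one new attaining estimator. Exponential models are the case in which no order is missing, and then $C$ is a line. The next theorem identifies the models that correspond to curves of higher genus.

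\begin{theorem}\label{th:theta}
Consider a regular model with $r=1$, and let $g$ be the (finite) number of positive integers not in $\Ga$.
\begin{enumerate}
\item[(i)] If the distribution of $Z$ has no atoms, then $Z$ is sufficient.
\item[(ii)] If $C$ is nonsingular, then $C$ is a compact Riemann surface of genus $g$ with one point removed, and for almost all $x$
\begin{equation}\label{eq:theta}
\ell_x(\th)=h(x)\,c(\th)\,e^{\eta(\th)\tau(x)}\,
\big|\vartheta\big(A(Z(x))+\eta(\th)U\big)\big|\quad\text{for all }\th\in\Th.
\end{equation}
Here $\vartheta$ is the Riemann theta function of the surface, $A$ is a branch of a translate of its Abel map, $U\in\CC^g$, and $h,c,\eta,\tau$ are real functions with $\eta'>0$.
\end{enumerate}
Conversely, let $\bar C$ be a compact Riemann surface with an antiholomorphic involution that fixes a point $\infty$. Then $\bar C\setminus\{\infty\}$ is, up to isomorphism, the curve of a regular analytic model with $r=1$.
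\end{theorem}

For $g=0$, the last factor in \eqref{eq:theta} is absent and one recovers \eqref{eq:exp}. Part (ii) and the converse rely on Krichever's theorem \cite{krichever}, which is stated before their proof. No closed formula is claimed here for singular curves (see \cite{mumford,segal-wilson} for the corresponding operators) or for $r\ge2$. In fact, without coprimality an arbitrary function enters. For any smooth $q$, the solutions of $f''+qf=tf$ with $f(\th_0)=1$ and $f'(\th_0)=v$, indexed by $(t,v)\in[0,1]^2$, give after normalization a model near $\th_0$ in which $t$ attains the second bound.

\begin{example} (A cuspidal cubic)
Let $\ell_x(\th)=\frac\th2(1+\th x)e^{-\th x}$ for $x>0$ and $\th>0$. This is a mixture of two gamma laws; cf.\ \cite{tanaka-akahira,tanaka-location}. The function $\psi:=(x+1/\th)e^{-\th x}$ satisfies
\[
(\pa^2-2\th^{-2})\psi=x^2\psi,\qquad
(\pa^3-3\th^{-2}\pa+3\th^{-3})\psi=-x^3\psi.
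\]
The model is regular, since $\pa^j\psi/\psi\sim(-x)^j$ as $x\to\infty$. No statistic has order $1$, since the score is a rational function of $x$ whose pole $-1/\th$ moves with $\th$. Hence $\Ga=\{0,2,3,4,\dots\}$, and $\B$ consists of the polynomials in $x$ without a linear term. By Theorem~\ref{th:two}, with two or more observations from this model only constants attain a bound.
\end{example}

\begin{example} (An elliptic curve)
Let $\wp,\zeta,\sigma$ be the Weierstrass functions of a rectangular lattice with least positive period $2$. For $x\in[\frac12,1]$ and $\th\in(0,1)$, let $\ell_x(\th)=c(\th)\psi$, where
\[
\psi:=\frac{\sigma(\th+x)}{\sigma(\th)}\,e^{-\th\zeta(x)}
\]
is Hermite's solution of the Lam\'e equation. Then
\[
\big(\pa^2-2\wp(\th)\big)\psi=\wp(x)\psi,\qquad
\big(2\pa^3-6\wp(\th)\pa-3\wp'(\th)\big)\psi=\wp'(x)\psi.
\]
The model is regular, since $\pa^j\psi/\psi$ has a pole of order $j$ at $x=0$. The score has a moving pole at $x=-\th$. So again $\Ga=\{0,2,3,4,\dots\}$, and $\B$ consists of the polynomials in $\wp(x)$ and $\wp'(x)$.
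\end{example}

\bigskip

Other loss functions will now be considered. Call a statistic integrable if it is so under every $\P_\th$, and let $\EE_0$ be the set of integrable $H$ with $\E_\th H=0$ for all $\th$. In the terminology of \cite{pinelis}, an integrable $T$ is a \emph{universally uniformly best unbiased estimator} (UUBUE) if $\E_\th\mathfrak L(T)\le\E_\th\mathfrak L(T-H)$ for all $\th$, all $H\in\EE_0$, and all convex $\mathfrak L\colon\R\to\R$.

On a finite sample space, every UMVUE is a UUBUE; see \cite{pinelis} and the references there. The argument, due to Bahadur \cite{bahadur57}, approximates functions of $T$ by polynomials in $T$, and unbounded estimators have long been known to be more delicate. In \cite{km-nile}, for instance, the density of the polynomials is taken as a hypothesis. That hypothesis is not available here: the cube of a normal observation attains the third bound, and its moment problem is indeterminate. It turns out that the number $r$ decides whether attainment guarantees optimality for all convex losses.

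\begin{theorem}\label{th:convex}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that the model is regular, and that either $r=1$, or $r=2$ and the model is analytic. Then $\E_\th(H|Z)=0$ for all $H\in\EE_0$ and all $\th$. Consequently, $Z$ is complete and every integrable function of $Z$ is a UUBUE.
\item[(ii)] For each $r\ge3$, there are a regular analytic model with $\Ga=\{0,r,2r,\dots\}$ and a statistic $T$ of order $r$ with the following properties. All polynomials in $T$ are UMVUEs. Yet for each $\th$ there is a bounded $H\in\EE_0$ such that
\[
\E_\th|T-H-\E_\th T|<\E_\th|T-\E_\th T|.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:second}
In regular analytic models, an integrable statistic attaining the second bound is always a UUBUE, whereas one attaining the third bound need not be.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:second}]
Constants are UUBUEs by Jensen's inequality. If a nonconstant statistic attains the second bound, then $r\le2$. Now apply the two parts of Theorem~\ref{th:convex}.
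\end{proof}

\begin{corollary}\label{cor:coprime}
Suppose that, in a regular model, two nonconstant members of $\B$ have coprime orders and one of them has a continuous distribution. Then the model has a complete sufficient statistic, and every unbiasedly estimable function has a UUBUE.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:coprime}]
Here $r=1$ and $Z$ has no atoms. So $Z$ is sufficient by Theorem~\ref{th:theta} and complete by Theorem~\ref{th:convex}. Conditioning any unbiased estimator on $Z$ gives a UUBUE.
\end{proof}

It remains to prove the theorems. The following lemma is the counterpart of the eigenvector equation in \cite{pinelis}.

\begin{lemma}\label{lem:op}
In a regular model, for each $T\in\B$ there is exactly one differential operator $\La_T=\sum_j a_j(\th)\pa^j$ such that
\begin{equation}\label{eq:eigen}
\La_T\ell_x=T(x)\,\ell_x\quad\text{on $\Th$, for almost all $x$.}
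\end{equation}
Its coefficients are smooth, it depends linearly on $T$, and its order is $\ord T$ if $T\neq0$. Moreover, $\B$ is an algebra and $\La_S\La_T=\La_{ST}=\La_T\La_S$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:op}]
Let $T$ attain the $k$th bound. By regularity, for each $\th$ there are unique numbers $a_j(\th)$ with $T=\sum_{j\le k}a_j(\th)s_{j,\th}$ a.e. The exceptional set can be chosen independently of $\th$, as follows. The map $x\mapsto(T(x),\ell_x)$ into the Polish space $\R\times C^\infty(\Th)$ is measurable. Let $X_0$ be the preimage of the support of its distribution, so that $X\setminus X_0$ is null. For each $\th$, the set of pairs $(t,f)$ with $tf(\th)=\sum_j a_j(\th)f^{(j)}(\th)$ is closed and of full measure, and hence contains the support. Thus \eqref{eq:eigen} holds for all $x\in X_0$.

Given $\th_0$, regularity provides $k+1$ points of $X_0$ whose likelihood functions have a nonzero Wronskian at $\th_0$. By Cramer's rule, the $a_j$ are smooth near $\th_0$. Finally, $\La_S\La_T\ell_x=S(x)T(x)\ell_x$ for almost all $x$. So $ST\in\B$, and the remaining assertions follow from uniqueness.
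\end{proof}

Commutation will be used through one classical computation \cite{schur,bc}. For $k\ge1$ and $m\ge0$, the coefficient of $\pa^{k+m-1}$ in the commutator of $a\pa^k+\cdots$ and $b\pa^m+\cdots$ is $kab'-mba'$. So, if these operators commute and $a$ has no zeros in an interval $J$, then
\begin{equation}\label{eq:lead}
b=\gamma\,|a|^{m/k}\quad\text{on $J$, for some constant $\gamma$ (possibly zero).}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Write the sample as $(x_1,y)$ with $y=(x_2,\dots,x_n)$, and its likelihood as $\ell_{x_1}m_y$. The model of the sample is regular. Indeed, a linear relation among the derivatives of $\ell_{x_1}m_y$ at $\th$ gives, for a suitable fixed $y$, a relation among the derivatives of $\ell_{x_1}$, with the top coefficient multiplied by $m_y(\th)>0$.

Suppose that a nonconstant $T$ attains the $k$th bound. Decreasing $k$, assume that $k=\ord T\ge1$. Let $\La=a\pa^k+b\pa^{k-1}+\cdots$ be the operator of $T$ in the model of the sample, so that $a\not\equiv0$. Define
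\[
\La_yf:=\frac{\La(m_yf)}{m_y}
=af^{(k)}+\Big(b+ka\frac{m_y'}{m_y}\Big)f^{(k-1)}+\cdots.
\]
By Fubini's theorem, there is a set $Y_0$ of full measure such that, for each $y\in Y_0$, one has $\La_y\ell_x=T(x,y)\ell_x$ for almost all $x$. That is, $\La_y$ is the operator of the statistic $T(\cdot,y)$ in the model of \emph{one} observation. By Lemma~\ref{lem:op}, the operators $\La_y$ with $y\in Y_0$ commute with each other.

Fix $x_3,\dots,x_n$ so that $y(x):=(x,x_3,\dots,x_n)$ is in $Y_0$ for all $x$ in a set $X_0$ of full measure, and fix $x_0\in X_0$. Then
\[
\La_{y(x)}-\La_{y(x_0)}=ka\Big(\frac{\ell_x'}{\ell_x}-\frac{\ell_{x_0}'}{\ell_{x_0}}\Big)\pa^{k-1}+\cdots
\]
commutes with $\La_{y(x_0)}$. Let $J$ be a connected component of $\{a\ne0\}$. By \eqref{eq:lead}, for each $x\in X_0$ there is a number $\tau(x)$ such that
\begin{equation}\label{eq:score}
\frac{\ell_x'}{\ell_x}-\frac{\ell_{x_0}'}{\ell_{x_0}}=\tau(x)\,|a|^{-1/k}\quad\text{on }J.
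\end{equation}
The function $\tau$ is measurable, and by regularity $\tau(x)\ne0$ for some $x$. The left side of \eqref{eq:score} is continuous on $\Th$, whereas $|a|^{-1/k}$ would tend to infinity at an endpoint of $J$ lying in $\Th$. Hence $J=\Th$. Integration of \eqref{eq:score} gives \eqref{eq:exp}, with $\eta'=|a|^{-1/k}$.

Finally, in any regular exponential model $\tau$ is nonconstant, so that $\eta$ and $c$ are smooth, and $\eta'$ has no zeros. The $j$th derivative of the likelihood of the sample, divided by that likelihood, is then a polynomial of degree exactly $j$ in $\sum_i\tau(x_i)$. So, for every $\th$, the space $W_{k,\th}$ of the sample consists of the polynomials of degree at most $k$ in this sum. This proves both directions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
As in Lemma~\ref{lem:op}, each $f\in\F$ satisfies $(a_0+\sum_ja_j\pa_j)\ell_x=f(x)\ell_x$ for almost all $x$, with smooth coefficients. So $na_0+\sum_ja_j\pa_j$ multiplies $L:=\ell_{x_1}\cdots\ell_{x_n}$ by $\sum_if(x_i)$. Composing such operators proves the ``if'' part.

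For the converse, use induction on $k\le n$, the case $k=0$ being trivial. For each $\th$, write
\[
T=\sum_{j_1,\dots,j_k}a_{j_1\dots j_k}(\th)\,\frac{\pa_{j_1}\cdots\pa_{j_k}L}{L}+\text{terms of lower order},
\]
with coefficients symmetric in the indices. Let $\Delta$ be the composition of the $k$ operations ``value at $x_i$ minus value at $x_i'$'', $i=1,\dots,k$. By the Leibniz rule, $\pa^\alpha L/L$ is a sum of products $\prod_i(\pa^{\alpha_i}\ell_{x_i}/\ell_{x_i})$ with $\sum_i\alpha_i=\alpha$. Such a product is annihilated by $\Delta$ unless $\alpha_1,\dots,\alpha_k$ are all nonzero. Hence
\begin{equation}\label{eq:Delta}
\Delta T=k!\sum_{j_1,\dots,j_k}a_{j_1\dots j_k}(\th)\prod_{i=1}^k u_{j_i,\th}(x_i,x_i'),
\qquad u_{j,\th}(x,x'):=\pa_j\log\frac{\ell_x(\th)}{\ell_{x'}(\th)}.
\end{equation}
The functions $u_{1,\th},\dots,u_{p,\th}$ are linearly independent; let $V_\th$ be their span. By \eqref{eq:Delta}, $\Delta T$ is a symmetric tensor that belongs to $V_\th^{\otimes k}$ for every $\th$. It therefore belongs to $V^{\otimes k}$, where
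\[
V:=\bigcap_\th V_\th=\{f(x)-f(x')\colon f\in\F\}.
\]
Applied to a product of $k$ sums $\sum_if_l(x_i)$, $l=1,\dots,k$, the operation $\Delta$ gives $k!$ times the symmetrized tensor product of the differences $f_l(x)-f_l(x')$. So $\Delta T=\Delta Q$ for some form $Q$ of degree $k$ in the sums with $f\in\F$. The statistic $T-Q$ attains the $k$th bound, and by \eqref{eq:Delta} its coefficients of order $k$ vanish for every $\th$. Thus it attains the $(k-1)$th bound, and the induction hypothesis applies.

For the last assertion, let $x=(\epsilon,y)\in\{0,1\}\times\R$ and $\th\in(0,1)\times\R$. Let $\epsilon=1$ with probability $\th_1$, and let $y-\th_2$ be standard normal if $\epsilon=1$ and standard Cauchy if $\epsilon=0$. The Cauchy score has the moving poles $\th_2\pm i$, so that $\F=\operatorname{span}\{1,\epsilon\}$. The operator $\La:=\th_1(1-\th_1)\pa_1+n\th_1$ multiplies $L$ by $N:=\sum_i\epsilon_i$. Hence the operator $(\pa_2+n\th_2)\binom\La n$, of order $n+1$, multiplies $L$ by $\ii\{N=n\}\sum_iy_i$. This statistic is not a function of $N$.
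\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curve}]
The algebraic argument is the standard one for commuting operators \cite{amitsur}; some care is needed because leading coefficients may have zeros. Call an open interval $J\subseteq\Th$ \emph{good} if the leading coefficient $a$ of the operator of some statistic of order $k\ge1$ has no zeros in $J$. Fix such a $J$. For $S\in\B\setminus\{0\}$, the restriction of $\La_S$ to $J$ is nonzero by \eqref{eq:eigen}. Let $o_J(S)$ be its order, which is positive unless $S$ is constant. By \eqref{eq:lead}, the leading coefficient of this restriction is a nonzero multiple of $|a|^{o_J(S)/k}$. Therefore (i) holds with $o_J$ in place of $\ord$.

The values of $o_J$ form an additive semigroup $\Ga_J$, which contains all large multiples of $r_J:=\gcd\Ga_J$. Take any nonconstant $T\in\B$. Exactly $d:=o_J(T)/r_J$ residue classes modulo $o_J(T)$ meet $\Ga_J$. Choose $S_1,\dots,S_d\in\B$ realizing the least values of $o_J$ in these classes. Then $o_J$ takes each value in $\Ga_J$ exactly once on the statistics
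\begin{equation}\label{eq:basis}
T^jS_i\qquad(j\ge0,\ 1\le i\le d),
\end{equation}
and so they form a linear basis of $\B$. Thus $\B$ is a free $\R[T]$-module of rank $d$.

This rank $d=d(T)$ does not depend on $J$, and $o_J(T)=r_Jd(T)$. Also, $\ord T$ is the maximum of $o_J(T)$ over all good $J$. Hence the numbers $r_J$ are bounded, and $\ord=o_J$ on all of $\B\setminus\{0\}$ for any good $J$ with the largest $r_J$. Fix one such interval and denote it by $J_*$. Part (i) is proved.

Let $Z$ consist of $T$ and the nonconstant $S_i$. Formula \eqref{eq:lead} also applies to complex combinations of the operators, so $\B\otimes\CC$ has no zero divisors. Being a finite module over $\CC[T]$, it is the coordinate ring of an irreducible curve $C$, with coordinates $Z$. The ideal of $C$ is finitely generated, so that $Z\in C$ a.e. This proves (ii).

For the converse, homogeneous operators like those in \cite{bc2} will be used. Write the given set as $r\Ga'$, where $\gcd\Ga'=1$, and let $G$ be the finite set of positive integers not in $\Ga'$. Put
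\[
Q(s):=\prod_{j\in G}(s-j),\qquad c_s:=\Big(\frac{Q(s)}{s!}\Big)^r,\qquad f(u):=\sum_{s=0}^\infty c_su^s.
\]
The function $f$ is entire, $c_s\ne0$ exactly when $s\in\Ga'$, and $c_s>0$ for large $s$. So $f>0$ on some interval $(u_0,\infty)$ with $u_0>0$. Let $X:=(1,2)$, $\Th:=(u_0,\infty)$, and $\ell_x(\th):=c(\th)f(\th x)$, where $c$ normalizes. For any polynomial $R$,
\[
R(\th\pa)f(\th x)=\sum_sR(s)c_s(\th x)^s.
\]
For fixed $\th$, this vanishes for almost all $x$ only if $R=0$. Hence the model is regular.

Let $m\in\Ga'$. Each $j\in G$ satisfies $j<m$ or $j-m\in G$, and therefore
\[
R_m(s):=\Big(\frac{s(s-1)\cdots(s-m+1)\,Q(s-m)}{Q(s)}\Big)^r
\]
is a polynomial, of degree $rm$. The product $R_m(s)c_s$ is $c_{s-m}$ for integers $s\ge m$ and $0$ for $0\le s<m$. So $\th^{-m}R_m(\th\pa)f(\th x)=x^mf(\th x)$, and $x^m$ has order $rm$.

Now take any $T\in\B$. By Lemma~\ref{lem:op}, for almost all $x$,
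\[
T(x)f(\th x)=\sum_{j\le k}b_j(\th)\,(\th\pa)^jf(\th x)\quad\text{for all }\th\in\Th.
\]
By Cramer's rule, on a subinterval the $b_j$ coincide with meromorphic functions on $\CC$, and the identity extends to complex $\th$. Compare the constant terms of the Laurent expansions at $\th=0$. Since $c_0\ne0$, this shows that $T$ is a finite linear combination of the powers $x^s$ with $s\in\Ga'$. Thus $\Ga=r\Ga'$.
\end{proof}

\begin{lemma}\label{lem:nozero}
If $r=1$ and $T\in\B$ is nonconstant, then the leading coefficient of $\La_T$ has no zeros in $\Th$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:nozero}]
Let $k:=\ord T$. Differentiating \eqref{eq:eigen}, one sees that
\begin{equation}\label{eq:mult}
T\,W_{j,\th}\subseteq W_{j+k,\th}\quad\text{for all }j,
\end{equation}
and that $k$ may be replaced here by $k-1$ if the leading coefficient vanishes at $\th$. Suppose it does. In \eqref{eq:basis} with $J=J_*$ one has $d=k$; put $N:=\max_i\ord S_i$. The $k(m+1)$ linearly independent statistics $T^jS_i$ with $j\le m$ then lie in $W_{N+m(k-1),\th}$, which is impossible for large $m$.
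\end{proof}

The next proof uses the following two facts, due to Krichever \cite{krichever} after Burchnall, Chaundy, and Baker; see also \cite{mumford}, \cite[Chapter~3]{dubrovin}, and \cite[Sections~6 and~9]{segal-wilson}. The data are a compact Riemann surface $\bar C$ of genus $g$, a point $\infty\in\bar C$, a local coordinate $1/\lambda$ centered at $\infty$, and a nonspecial effective divisor $D$ of degree $g$ on $C:=\bar C\setminus\{\infty\}$. Let $\CC[C]$ be the ring of meromorphic functions on $\bar C$ without poles on $C$.

\begin{enumerate}
\item[(K1)] For $\eta$ near $0$, there is exactly one meromorphic function $\psi(\eta,\cdot)$ on $C$, with poles bounded by $D$, such that $e^{-\eta\lambda}\psi(\eta,\cdot)$ extends holomorphically to $\infty$ with value $1$. For $P$ outside $D$,
\begin{equation}\label{eq:BA}
\psi(\eta,P)=e^{\eta\Omega(P)}\,
\frac{\vartheta(A(P)+\eta U)\,\vartheta(A(\infty))}{\vartheta(A(P))\,\vartheta(A(\infty)+\eta U)},
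\end{equation}
where $\Omega$ is an abelian integral, $A$ is a translate of the Abel map, and $U\in\CC^g$. For each $f\in\CC[C]$ there is a differential operator $L_f$ in $\eta$ with $L_f\psi=f\psi$. Its order is that of the pole of $f$ at $\infty$.

\item[(K2)] Let $\mathcal A$ be a commutative complex algebra of differential operators with smooth coefficients on an interval containing $0$. Suppose that their orders have greatest common divisor $1$ and that $\mathcal A$ contains an operator $L=\pa_\eta^k+u\,\pa_\eta^{k-2}+\cdots$ with $k\ge2$. Then the coefficients of $L$ are analytic. If $\mathcal A$ is the coordinate ring of a nonsingular curve $C$, then near $0$ one has $\mathcal A=\{L_f\colon f\in\CC[C]\}$ for some data as above. Moreover, $u-k\,\pa_\eta^2\log\vartheta(A(\infty)+\eta U)$ is constant, and every joint eigenfunction of $\mathcal A$ that is nonzero at $0$ is a multiple of $\psi(\cdot,P)$, where $P$ lies outside $D$ and is the point given by its eigenvalues.
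\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:theta}]
Fix $\th_0\in\Th$ and a statistic $T\in\B$ of order $k\ge2$. By Lemma~\ref{lem:nozero}, the leading coefficient $a$ of $\La_T$ may be taken positive on $\Th$.

(i) Let $W:=\bigcup_jW_{j,\th_0}$. For each $j$, the statistics attaining the $j$th bound have codimension at most $g$ in $W_{j,\th_0}$. So $\dim(W/\B)\le g$. By \eqref{eq:mult}, multiplication by $T$ acts on $W/\B$. Let $q$ be its characteristic polynomial; then $q(T)s_{j,\th_0}\in\B$ for all $j$. The equation $q(T)=0$ confines $Z$ to a finite subset of $C$, an event of probability zero. Hence $T$ and $s_{0,\th_0},\dots,s_{k-1,\th_0}$ are a.e.\ rational functions of $Z$. These are the eigenvalue and the initial data of the solution $\ell_x/\ell_x(\th_0)$ of \eqref{eq:eigen}, and a solution depends continuously on such data. So $\ell_x(\th)/\ell_x(\th_0)$ is a Borel function of $Z(x)$, and $Z$ is sufficient by the factorization criterion.

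(ii) Pass to the variable $\eta:=\int_{\th_0}^\th a^{-1/k}$, in which $\La_T=\pa_\eta^k+b\,\pa_\eta^{k-1}+\cdots$. With $v:=\exp(-\frac1k\int b\,d\eta)$, the operator $v^{-1}\La_Tv$ has the form required of $L$ in (K2). Apply (K2) to the complex span of the operators $v^{-1}\La_Sv$, $S\in\B$. It follows that $\Ga$ is the set of pole orders of the members of $\CC[C]$, so that the genus is $g$ by the Weierstrass gap theorem.

For almost all $x$, the function $\ell_x/v$ is a positive joint eigenfunction belonging to the point $Z(x)$. Near $\eta=0$ it is therefore a multiple of \eqref{eq:BA} with $P=Z(x)$. Both $u$ and $\ell_x/v$ are analytic in $\eta$ on the whole interval $\eta(\Th)$. The function $\vartheta(A(\infty)+\eta U)$ has no zero there, since a zero would be a pole of $u$. So the identity holds on the whole interval. Taking absolute values gives \eqref{eq:theta}, with $\tau=\Re\Omega(Z)$.

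For the converse, let $\iota$ be the involution, and choose $\lambda$ with $\lambda\circ\iota=\bar\lambda$. The fixed points of $\iota$ include an arc through $\infty$. Since a nonzero holomorphic differential has finitely many zeros, $g$ of these points, different from $\infty$, can be chosen successively so as to form a nonspecial divisor $D$. By the uniqueness in (K1), $\psi(\eta,P)$ is real when $\eta$ is real and $\iota P=P$. Let $X$ be a compact arc of fixed points avoiding $D$ and $\infty$, with arc length as $\mu$. As $\psi(0,\cdot)=1$, one has $\psi>0$ on $\Th\times X$ for a small interval $\Th\ni0$. Let $\ell_P(\th):=c(\th)\psi(\th,P)$, where $c$ normalizes.

The ratio $\pa^j\psi/\psi$ is meromorphic on $\bar C$, with a pole of order exactly $j$ at $\infty$. So the model is regular, and each member of $\B$ extends to a meromorphic function on $\bar C$. The functions $f\in\CC[C]$ with $f\circ\iota=\bar f$ span $\CC[C]$ over $\CC$. They restrict to members of $\B$, as one sees by taking real parts in $L_f\psi=f\psi$. If such an $f$ is nonconstant, then by \eqref{eq:basis} each member of $\B$ is integral over $\R[f]$ and hence has no poles on $C$. Thus $\B\otimes\CC=\CC[C]$. The orders are the pole orders at $\infty$, so that $r=1$.
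\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
(i) Take $H\in\EE_0$. The function $\th\mapsto\E_\th|H|$ is finite and, by Fatou's lemma, lower semicontinuous. By Baire's theorem, it is bounded on some interval $I=[\th_0-2\delta,\th_0+2\delta]\subset J_*$. Let $\varphi$ be any smooth function supported in $I_0:=[\th_0-\delta,\th_0+\delta]$, and consider the finite signed measure
\[
\nu(dx):=H(x)\Big(\int\varphi\,\ell_x\,d\th\Big)\mu(dx).
\]
Steps 1--3 show that the image of $\nu$ under $Z$ is zero. The letter $K$ denotes constants that do not depend on $x$ or on the integers $m$ and $N$, and $\La^*$ is the formal adjoint of $\La$.

\emph{Step 1: moments.} Let $S\in\B$ have order $k\ge1$. Nested intervals will be used, as in proofs of analytic regularity. For $m\ge1$ and $0\le j\le m$, let $I_j$ be the closed interval with center $\th_0$ and radius $\delta(1+j/m)$. For $j<m$, choose a smooth $\chi_j\ge0$, equal to $1$ on $I_j$ and to $0$ outside $I_{j+1}$, whose derivatives of orders $0,\dots,k$ are bounded by $Km^k$. Since $\ell_x$ is positive,
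\[
|S(x)|\int_{I_j}\ell_x\le\Big|\int\chi_j\,\La_S\ell_x\Big|
=\Big|\int(\La_S^*\chi_j)\,\ell_x\Big|\le Km^k\int_{I_{j+1}}\ell_x.
\]
Hence $|S(x)|^m\int_{I_0}\ell_x\le(Km^k)^m\int_I\ell_x$. Multiplying by $|H(x)|$ and integrating, one gets $\int|S|^m\,d|\nu|\le K^{m+1}m^{km}$. Therefore
\begin{equation}\label{eq:expmom}
\int\exp\big(\varepsilon|S|^{1/k}\big)\,d|\nu|<\infty\quad\text{for some }\varepsilon>0.
\end{equation}
Also, by integration by parts and Fubini's theorem,
\begin{equation}\label{eq:zero}
\int S\,d\nu=\int(\La_S^*\varphi)(\th)\,\E_\th H\,d\th=0\quad\text{for all }S\in\B.
\end{equation}

\emph{Step 2: even orders.} Suppose that $k=\ord S\ge2$ is even and that the leading coefficient $a$ of $\La_S$ is positive on $I$. Let $\chi(\th):=(4\delta^2-(\th-\th_0)^2)^k$. At the endpoints of $I$, the derivatives of $\chi$ of orders less than $k$ vanish, and $\La_S^*\chi=a\chi^{(k)}>0$. So $\La_S^*\chi\ge-K\chi$ on $I$, and
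\[
S(x)\int_I\chi\,\ell_x=\int_I(\La_S^*\chi)\,\ell_x\ge-K\int_I\chi\,\ell_x.
\]
Thus $S$ is bounded below a.e.

\emph{Step 3: a moment problem on the curve.} Take any nonconstant $T\in\B$, of order $rd$, say. Choose $S\in\B$ of order $re$, with $e\ge1$ prime to $d$. By \eqref{eq:lead}, after multiplying $T$ and $S$ by nonzero constants, one may assume that their leading coefficients on $J_*$ are $\alpha^d$ and $\alpha^e$ for a positive function $\alpha$.

In the basis \eqref{eq:basis} for $J_*$, write $SS_i=\sum_jp_{ij}(T)S_j$. The basis elements have distinct orders, so that
\[
rd\deg p_{ij}\le re+\ord S_i-\ord S_j.
\]
Hence $F(t,s):=\det\big(s\delta_{ij}-p_{ij}(t)\big)$ contains only monomials $t^is^j$ with $id+je\le de$, and equality is possible only for $s^d$ and $t^e$. By the Cayley--Hamilton theorem, $F(T,S)=0$. Comparison of leading coefficients in this identity gives
\[
F(t,s)=s^d-t^e+\sum_{id+je<de}f_{ij}\,t^is^j.
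\]

Apply the implicit function theorem to $w^{-de}F(w^d,w^ev)$ at $1/w=0$, $v=1$. It gives a function $s(w)=w^e(1+O(1/w))$, holomorphic for $|w|>R$ and with real Laurent coefficients, such that $F(w^d,s(w))=0$. If $R$ is large and $|t|>R^d$, then the $d$ numbers $s(w)$ with $w^d=t$ are distinct, because $e$ is prime to $d$. So they are all the roots of $F(t,\cdot)$. Thus every zero $(t,s)$ of $F$ with $|t|>R^d$ equals $(w^d,s(w))$ for exactly one $w$, and by uniqueness $w$ is real if $t$ and $s$ are. Solving a Vandermonde system, one obtains
\begin{equation}\label{eq:interp}
w^i=\sum_{j=0}^{d-1}c_{ij}(w^d)\,s(w)^j\qquad(0\le i<d,\ |w|>R),
\end{equation}
where the $c_{ij}(t)$ are holomorphic for $|t|>R^d$ and meromorphic at infinity.

Fix $\rho>R^d$ and let $X_1:=\{|T|>\rho\}$. On $X_1$, the relation $(T,S)=(w^d,s(w))$ defines a real statistic $w$. If $r=2$, then $T$ and $S$ are bounded below by Step~2, and one of $d,e$ is odd. In that case take $\rho$ so large that $w>0$ a.e.\ on $X_1$.

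As in the construction of Faber polynomials, let $q_{ijm}(t)$ be the polynomial part of the Laurent series of $t^mc_{ij}(t)$. The series of $c_{ij}$ converges absolutely for $|t|=\rho$. Hence
\[
|q_{ijm}(t)|\le K\rho^m\ \text{ for }|t|\le\rho,\qquad
|t^mc_{ij}(t)-q_{ijm}(t)|\le K\rho^m\ \text{ for }|t|>\rho.
\]
By \eqref{eq:interp}, the function $\sum_jq_{ijm}(T)S^j$ differs from $w^{i+dm}\ii_{X_1}$ by at most $K\rho^m\sum_{j<d}|S|^j$. Its $\nu$-integral is zero by \eqref{eq:zero}. Consequently,
\begin{equation}\label{eq:geom}
\Big|\int_{X_1}w^N\,d\nu\Big|\le K^{N+1}\quad\text{for all }N\ge0.
\end{equation}

Let $\kappa$ be the image of $\nu|_{X_1}$ under $w$ if $r=1$, and the average of its images under $\sqrt w$ and $-\sqrt w$ if $r=2$. Since $|w|^{1/r}=|T|^{1/(rd)}$, it follows from \eqref{eq:expmom} that the Fourier transform of $\kappa$ is analytic in a strip around $\R$. By \eqref{eq:geom}, it extends to an entire function of exponential type. It is bounded on $\R$, so $\kappa$ has compact support by the Paley--Wiener--Schwartz theorem. Hence so do the images of $\nu|_{X_1}$ under $w$ and under $(T,S)$. Outside $X_1$, the pair $(T,S)$ is bounded, because $F$ is monic in $s$. Thus the image of $\nu$ under $(T,S)$ has compact support. By \eqref{eq:zero}, it annihilates all polynomials, and so it is zero.

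It follows that the image of $\nu$ under every nonconstant member of $\B$ is zero. The same is true for constants, as $\nu(X)=0$. This covers all linear combinations of the components of $Z$. By the uniqueness theorem for Fourier transforms, the image of $\nu$ under $Z$ is zero.

\emph{Step 4: all values of the parameter.} Dividing $\ell_x$ by $\ell_x(\th_0)$, assume that $\mu=\P_{\th_0}$. Let $\mu_z$ be a regular conditional distribution of $(H,\ell)\in\R\times C^\infty(\Th)$ given $Z=z$. Let $V_z$ be the space of solutions of $\La_{T_1}f=z_1f$ on $\Th$; if $r=2$, admit only analytic solutions. A member of $V_z$ is determined by its restriction to $I_0$, by Lemma~\ref{lem:nozero} if $r=1$ and by analyticity if $r=2$. Since $I\subset J_*$, it follows that $V_z$ is finite-dimensional and that $f\mapsto\int_I|f|$ is a norm on it.

For almost all $z$, one has $\ell\in V_z$ $\mu_z$-almost surely and $\int|H|\big(\int_I\ell\big)\,d\mu_z<\infty$. So the integral $f_z:=\int H\ell\,d\mu_z$ converges in $V_z$. The function $z\mapsto\int\varphi f_z\,d\th$ is a density of the image of $\nu$ under $Z$, and hence vanishes a.e. Letting $\varphi$ run through a countable dense set, one finds that, for almost all $z$, the function $f_z$ vanishes on $I_0$ and therefore on $\Th$. Thus, for every $\th$ and every Borel set $B$,
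\[
\E_\th H\ii\{Z\in B\}=\int_Bf_z(\th)\,\mu(Z\in dz)=0.
\]
That is, $\E_\th(H|Z)=0$. Completeness follows on taking $H$ to be a function of $Z$, and the UUBUE property follows from the conditional Jensen inequality.

(ii) The example is based on a rotation of contour, like the classical examples of indeterminate moment problems. Let $\om:=e^{2\pi i/r}$, $\Th:=(0,1)$, and $X:=(0,\infty)\times[0,2\pi)$, with points $x=(y,\alpha)$ and the measure $dy\,d\alpha/(2\pi)$. Put
\[
\ell_x(\th):=(1-\th)e^{-y}\psi,\qquad
\psi:=e^{\th y}+\tfrac12\Re e^{i\alpha+\om\th y},\qquad T:=y^r.
\]
Then $\psi\ge\frac12e^{\th y}$ and $\pa^r\psi=T\psi$. For a polynomial $b$, the average of $b(\pa)\psi$ over $\alpha$ is $b(y)e^{\th y}$. So the model is regular and $\ord T=r$.

For $S\in\B$, the operator that multiplies $\psi$ by $S$ commutes with $\pa^r$. By \eqref{eq:lead} and induction on the order, it has the form $b(\pa)$ with constant coefficients. The numbers $y,\om y,\bar\om y$ are distinct, so that $S=b(y)=b(\om y)$ a.e. Hence $\B=\R[T]$ and $\Ga=\{0,r,2r,\dots\}$.

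If $H\in\EE_0$, then $\int|H|e^{(\th-1)y}\,d\mu<\infty$ for all $\th<1$. So the identity $\int He^{-y}\psi\,d\mu=0$ may be differentiated any number of times, which gives $\E_\th HT^m=0$ for all $m$. The polynomials in $T$ are square integrable and uncorrelated with all unbiased estimators of zero, and thus they are UMVUEs.

Now let $\beta:=Me^{-i\pi/r}$ with $M>2$, so that $\Re\beta=\Re(\om\beta)>1$. The statistic
\[
H_M:=e^y\Re\big(e^{-\beta y}-4\om\,e^{-i\alpha-\om\beta y}\big)
\]
is bounded. The average of $H_Me^{-y}\psi$ over $\alpha$ is $\Re\big(e^{(\th-\beta)y}-\om e^{\om(\th-\beta)y}\big)$. Hence, for $y_0\ge0$,
\begin{equation}\label{eq:tail}
\E_\th H_M\ii\{y>y_0\}
=(1-\th)\Re\Big(\frac{e^{(\th-\beta)y_0}}{\beta-\th}-\frac{e^{\om(\th-\beta)y_0}}{\beta-\th}\Big).
\end{equation}
The case $y_0=0$ shows that $H_M\in\EE_0$.

Fix $\th$ and take $y_0:=(\E_\th T)^{1/r}$. The first fraction in \eqref{eq:tail} has a strictly larger modulus than the second, and its argument tends continuously to infinity with $M$. Choose $M$ so that this fraction is positive. Then \eqref{eq:tail} is positive, and so $\E_\th H_M\operatorname{sign}(T-\E_\th T)>0$. Since $T$ has a continuous distribution, the derivative of $\E_\th|T-\varepsilon H_M-\E_\th T|$ at $\varepsilon=0$ exists and is negative. So $H:=\varepsilon H_M$ has the required property for small $\varepsilon>0$.
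\end{proof}

\end{document}
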